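# How far can shift-coupling bounds for DiPA be improved?

Claude

*Autonomous unpublished manuscript*

## Summary

Nittoor's report *Optimizing shift-coupling proofs of privacy for DiPA* (2023) bounds the pure privacy loss of a differential privacy automaton (DiPA) by the cost of its best shift-coupling. It asks whether other methods can prove more. We determine, up to constant factors, how much more can be proved under approximate and zero-concentrated differential privacy (zCDP). Throughout, outputs are symbols, halting is observed, and all Laplace rates lie in $[\eta/R,\eta]$ with $\eta\le1$. Constants depend only on $R$.

Let $k$ and $L=\ln(\eta/\delta)$ be large. If the tight shift-coupling cost of a DiPA is at least $k\eta$, then every true $(\varepsilon,\delta)$-DP or $\rho$-zCDP guarantee for it satisfies

$$\varepsilon=\Omega\Big(\eta\min\Big\{k,\frac{L}{\log L}\Big\}\Big),\qquad \rho=\Omega\Big(\frac{\eta^2k}{\sqrt{\log k}}\Big).$$

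We construct automata attaining each bound. For comparison, composing $k$ Laplace mechanisms of rate $\eta$ has pure cost $k\eta$ and $\rho=\Theta(\eta^2k)$. A DiPA of the same cost can therefore beat composition by a factor of order $\sqrt{\log k}$, and by no more.

The zCDP results follow from a formula that gives the order of $\rho$ for each individual DiPA, in terms of flows dual to the shift-coupling linear program. We also treat automata with several variables that read an input at every step. Two variables bring $\rho$ down to $\Theta(\eta^2k/\log k)$, and no number of variables does better. The lower bound on $\varepsilon$ is the same for every number of variables.

## Contents

1. Shift-couplings and privacy parameters
2. Lower bounds from flows
3. The concentrated privacy of a DiPA
4. How far below the tight shift-coupling cost can privacy go?
5. Do more variables help?

Lemmata

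## 1 Shift-couplings and privacy parameters

### 1.1 Automata and their paths

Fix $0<\eta\le1$ and $R\ge1$. Implicit constants, and the meaning of "large", depend only on $R$.

**Definition 1.1.** A **DiPA** has finitely many states and one real variable $x$. In state $q$ it draws a fresh Laplace **sample** with density $\frac{\eta_q}{2}e^{-\eta_q|z-a|}$, where $\eta_q\in[\eta/R,\eta]$. The mean $a$ is a constant depending on $q$, plus the next real input if $q$ is an input state. Each state is one of the following:

- a terminal state;
- a state with one unguarded transition;
- an input state with two transitions, guarded by $\text{sample}<x$ and $\text{sample}\ge x$, which output different symbols.

A transition may assign the sample to $x$. The first transition is an unguarded assignment. A run ends at a terminal state, or when it needs an input and none is left.

Section 5 of Nittoor's report makes the same restriction to symbol outputs. A missing guard is completed by a transition to a terminal state. A cycle of non-input states prints a fixed word, so we replace it by a terminal state. Each input length then has finitely many outputs, and we identify each output with the path that produces it.

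**Definition 1.2.** An **$r$-variable automaton** is defined in the same way, but has $r$ variables and reads an input at every step. A guard is a conjunction of comparisons between the sample and previously assigned variables. The guards at a non-terminal state are exclusive and exhaustive, and their transitions output different symbols.

The **graph** of a path $\pi$ has its samples $X_v$ as vertices. It has an edge $u\to v$ whenever a guard requires $X_u$ to lie below $X_v$. Ties have probability zero and are ignored. We consider only feasible paths, whose graphs are acyclic, and write $u\prec v$ for reachability.

For a vector $a$ of sample means, $P_a(\pi)$ is the probability that independent samples satisfy all edges. This is the probability that the run begins with $\pi$.

For a DiPA, the graph is an oriented forest. The **parent** of a guarded sample is the stored sample with which it is compared. Every sample that has a parent reads an input.

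### 1.2 The tight cost

A vector of shifts $\gamma\in[-1,1]^\pi$ is **valid** if $\gamma_u\le\gamma_v$ on every edge $u\to v$. These are the constraints of Nittoor's Proposition 2.3.

**Definition 1.3.** The **tight shift-coupling cost** of $\mathcal A$ is

$$\operatorname{cost}(\mathcal A)=\sup_\pi\ \max_\Delta\ \min_{\gamma\text{ valid}}\ \sum_v\eta_v|\gamma_v-\Delta_v|,$$

where $\Delta\in[-1,1]^\pi$ vanishes on samples that read no input.

**Proposition 1.1.** *If $\operatorname{cost}(\mathcal A)\ge k\eta$, then some path contains at least $k/4$ disjoint pairs $u\prec v$.*

*Suppose instead that every rate is $\eta$ and every step reads an input. Then $j$ disjoint pairs on a path force $\operatorname{cost}(\mathcal A)\ge2j\eta$, and the cost is at most $\eta$ times the maximum path length.*

*Proof.* Take a maximal family of $j$ disjoint pairs on a path. The unpaired samples form an antichain, which we extend to a maximal antichain $A$. Put $\gamma=\Delta$ on $A$, $\gamma=1$ on samples above a member of $A$, and $\gamma=-1$ elsewhere. These shifts are valid and cost at most $2\eta\cdot2j$.

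For the second part, take $\Delta_u=1$ and $\Delta_v=-1$ on each pair. Since $\gamma_u\le\gamma_v$, each pair costs at least $2\eta$. The upper bound comes from $\gamma=0$. □

Two inputs are **adjacent** if they have the same length and differ by at most 1 in every coordinate. Let $P,P'$ range over the output distributions on adjacent inputs.

**Definition 1.4.** Let $\varepsilon_{\mathcal A}(\delta)$ be the least $\varepsilon\ge0$ such that $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. Let $\rho(\mathcal A)$ be the least $\rho$ such that, for all $\alpha>1$,

$$D_\alpha(P\|P')=\frac1{\alpha-1}\ln\sum_\pi P(\pi)^\alpha P'(\pi)^{1-\alpha}\le\rho\alpha .$$

We will use group privacy. For inputs joined by $s$ adjacent steps,

$$P(E)\le e^{s\varepsilon}\big(P'(E)+s\delta\big),\qquad D_\alpha(P\|P')\le s^2\rho\alpha. \tag{1}$$

The first inequality follows by iteration. The second is from "Concentrated Differential Privacy: Simplifications, Extensions, and Lower Bounds" by Bun and Steinke (TCC 2016).

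### 1.3 Earlier work

DiPA come from "On Linear Time Decidability of Differential Privacy for Programs with Unbounded Inputs" by Chadha, Sistla and Viswanathan (LICS 2021). The same authors and Bhusal introduced several variables (CCS 2023). The coupling approach goes back to "Proving Differential Privacy via Probabilistic Couplings" by Barthe et al. (LICS 2016). It is developed in Nittoor's report and in "Efficient Decision Procedures for Differential Privacy via Probabilistic Couplings" by Farzan, Li, Nikolov and Nittoor (TPDP 2024). The work on automata decides whether the pure loss is finite and bounds it from above.

Zhu and Wang ("Improving Sparse Vector Technique with Renyi Differential Privacy", NeurIPS 2020) and Cohen and Lyu (the target-charging technique, arXiv:2302.11044) give upper bounds beyond pure privacy for sparse-vector algorithms and their generalizations. Harrison and Manurangsi (arXiv:2510.25746) compute $\rho$ exactly for several basic mechanisms, including $\eta+e^{-\eta}-1$ for the Laplace mechanism. We know of no earlier matching bounds for the class of DiPA under either notion.

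Two ideas below are borrowed. Obtaining lower bounds from group privacy is standard, as in Hardt and Talwar (STOC 2010) and in Bun and Steinke. Keeping two thresholds apart, so that queries on both sides can be answered at the price of a $\delta$, is the idea of BetweenThresholds by Bun, Steinke and Ullman (arXiv:1604.04618). Their gap is a public parameter, whereas ours is forced by comparisons.

## 2 Lower bounds from flows

### 2.1 Close pairs on a likely path

A path leaks information when it is reasonably likely and orders many pairs whose means are close.

**Proposition 2.1.** *Let a path $\pi$ of $\mathcal A$ contain $j\ge1$ disjoint pairs $u_i\prec v_i$, each including a sample that reads an input. Suppose that some input gives means $a$ such that, for some $H\ge2j$,*

$$P_a(\pi)\ge e^{-H},\qquad \sum_i(a_{v_i}-a_{u_i})\le H/\eta .$$

*Then $\rho(\mathcal A)\ge\eta^2j^2/(200R^2H)$. Also, $\varepsilon_{\mathcal A}(\delta)\ge\eta j/(10R)$ whenever $\delta\le\eta e^{-5H}/(2R)$.*

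*Proof.* Choose an input sample in each pair. Let $\Delta$ be $1$ on it if it is the lower member and $-1$ if it is the upper member, and let $\Delta$ be zero elsewhere. Put $\kappa=j\eta/(2R)\le H$.

The path requires $\sum_i(X_{v_i}-X_{u_i})\ge0$. Under $a+s\Delta$, this sum has mean at most $H/\eta-js$. Each centred noise variable $Z$ satisfies $\mathbb Ee^{\pm\eta Z/(2R)}\le4/3$. Markov's inequality gives

$$P_{a+s\Delta}(\pi)\le(4/3)^{2j}e^{H/2-\kappa s}\le e^{H-\kappa s}.$$

Take $s=\lceil4H/\kappa\rceil\le5H/\kappa$, so that this probability is at most $e^{-3H}$. By (1) with $\alpha=2$,

$$2s^2\rho(\mathcal A)\ge\ln\frac{P_a(\pi)^2}{P_{a+s\Delta}(\pi)}\ge H.$$

Hence $\rho(\mathcal A)\ge\kappa^2/(50H)$.

The assumption on $\delta$ gives $s\delta\le5He^{-5H}\le e^{-3H}$. So (1) yields $e^{-H}\le2e^{s\varepsilon-3H}$, and $\varepsilon\ge H/s\ge\kappa/5$. □

### 2.2 Flows and their energy

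**Definition 2.1.** A **flow** on a path is a function $f\ge0$ on the edges of its graph such that $|\operatorname{div}f(v)|\le1$ at every sample. Here $\operatorname{div}$ is inflow minus outflow. The **value** and **energy** of $f$ are

$$\operatorname{val}(f)=\tfrac12\sum_v|\operatorname{div}f(v)|,\qquad \operatorname{en}(f)=\sum_e\ln(1+f_e).$$

For a DiPA $\mathcal A$, define

$$K(\mathcal A)=\sup_\pi\ \sup_{f\ne0}\ \frac{\operatorname{val}(f)^2}{\operatorname{en}(f)},$$

with $K(\mathcal A)=0$ if no path has an edge.

When all rates equal $\eta$, flows are the dual solutions of the minimization over $\gamma$ in Definition 1.3. If every step also reads an input, the tight cost is $2\eta\sup\operatorname{val}(f)$. The energy is the information that this cost leaves out.

**Proposition 2.2.** *Restricting to integer flows does not change $K(\mathcal A)$. The integer flows of value $j$ are exactly the sums of $j$ directed paths joining disjoint pairs. Such a flow uses at least $j$ edges.*

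*Proof.* The flows on a path form a bounded polytope. Its vertices are integral, because incidence matrices are totally unimodular. Suppose the supremum $K_0$ over integer flows is finite. The function $\operatorname{val}-\sqrt{K_0\operatorname{en}}$ is convex and is nonpositive at the vertices, so it is nonpositive everywhere.

The second claim is flow decomposition in an acyclic graph. For the third, each of the $j$ sources has its own outgoing edge. □

**Proposition 2.3.** *For every nonzero integer flow $f$ on a path of a DiPA, the hypotheses of Proposition 2.1 hold with $j=\operatorname{val}(f)$ and $H=O(\operatorname{en}(f))$.*

*Proof.* Use the pairs from Proposition 2.2. Each lies in a single tree, so it includes an input sample. Let $F$ be the support of $f$. Then $j\le|F|\le\operatorname{en}(f)/\ln2$.

Every non-root reads an input, so we can prescribe $a_v-a_u$ separately on each edge $e=(u\to v)$. Make it $1/(\eta f_e)$ for $e\in F$, and a large number $M$ otherwise. Then

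$$\sum_i(a_{v_i}-a_{u_i})=\sum_{e\in F}\frac{f_e}{\eta f_e}=\frac{|F|}\eta .$$

On $I=[-1/\eta,1/\eta]$, each noise variable $Z_v=X_v-a_v$ has density at least $\eta/(2eR)$. In each component of $F$, expose the noise outward from one vertex.

Require the first value to lie in $I$. This has probability at least $1/(eR)$. Require each later value, reached along an edge $e$, to lie in $I$ and within $1/(\eta f_e)$ of its exposed neighbour. The permitted interval has length at least $1/(\eta f_e)$, so this has conditional probability at least $1/(2eRf_e)$.

These requirements satisfy all edges of $F$. The probability of violating any other edge tends to zero as $M\to\infty$. There are at most $|F|$ components, so for large enough $M$,

$$P_a(\pi)\ge\tfrac12\prod_{e\in F}\frac1{2e^2R^2f_e}\ge e^{-O(\operatorname{en}(f))}.\qquad\square$$

## 3 The concentrated privacy of a DiPA

We now show that the lower bound from flows has the right order for every DiPA.

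### 3.1 Pressure

Fix an input to either kind of automaton. For an output $\pi$, treat all sample means as variables and put

$$g_v=\frac{\partial}{\partial a_v}\ln P_a(\pi)=\eta_v\,\mathbb E[\operatorname{sgn}(X_v-a_v)\mid\pi],\qquad G=\sum_v|g_v| .$$

Thus $|g_v|\le\eta$, and $G$ is a function of the random output. For an input direction $\Delta$ with entries in $[-1,1]$, the **score** is $S=\sum_v\Delta_vg_v$. It is the derivative of $\ln P_a(\pi)$ along $\Delta$, so $\mathbb ES=0$. Also $|S|\le G$.

**Proposition 3.1.** *Let $Q>0$. Suppose that on every input, $\Pr[G\ge t\eta]\le e^{-t^2/Q}$ for all $t\ge Q$. Then $\rho(\mathcal A)=O(\eta^2Q)$.*

*Proof.* Lemma 6 gives $\mathbb Ee^{\lambda S-\lambda^2\eta G}\le1$ for every real $\lambda$. Apply it with $\lambda=\pm t/(2\eta Q)$ on the event $G<Q\eta$. For all $t>0$, this gives

$$\Pr[|S|\ge t\eta]\le2e^{-t^2/(4Q)}+\Pr[G\ge\eta\max\{t,Q\}]\le3e^{-t^2/(4Q)} .$$

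A centred variable with this tail satisfies $\mathbb Ee^{\lambda S}\le e^{O(\eta^2Q)\lambda^2}$ for all $\lambda$ (Vershynin, *High-Dimensional Probability*, 2018, Proposition 2.5.2). Lemma 7 completes the proof. □

**Definition 3.1.** The **pressure** of an upward-closed set $U$ of samples is $p(U)=\sum_{v\in U}g_v$.

Raising all samples of $U$ by the same amount preserves every edge, so $p(U)\ge0$.

Marginals of log-concave functions are log-concave (Prékopa, "On logarithmic concave measures and functions", 1973). Hence $\ln P_a(\pi)$ is concave in $a$, and

$$P_{a-t\mathbf 1_U}(\pi)\le e^{-t\,p(U)}P_a(\pi)\qquad(t\ge0). \tag{2}$$

**Proposition 3.2.** *For every input and output $\pi$ of a DiPA, there is a flow $f$ on $\pi$ with $\operatorname{val}(f)=G/(2\eta)$ and*

$$\mathbb E[X_v-X_u\mid\pi]\le\frac1{\eta f_e}\qquad\text{for every edge }e=(u\to v).$$

*Proof.* Let $U_e$ be the component containing $v$ after $e$ is deleted. It is upward closed. Set $f_e=p(U_e)/\eta$.

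Translating a whole tree does not change $P_a(\pi)$, so $g$ sums to zero on each tree. At a vertex $v$, the branch across an incoming edge $e$ therefore has total $-\eta f_e$, and the branch across an outgoing edge $e$ has total $\eta f_e$. It follows that $\eta\operatorname{div}f(v)=g_v$. So $f$ is a flow with the stated value.

Only $e$ joins $U_e$ to its complement. Hence $\Pr[\pi\text{ and }X_v-X_u>t]=P_{a-t\mathbf 1_{U_e}}(\pi)$. Apply (2) and integrate over $t$. □

### 3.2 The formula

**Theorem 1.** *For every DiPA $\mathcal A$ as in Definition 1.1,*

$$\rho(\mathcal A)=\Theta\big(\eta^2K(\mathcal A)\big).$$

*Proof.* The lower bound follows from Propositions 2.1–2.3. For the upper bound we may assume $0<K=K(\mathcal A)<\infty$, since the output is deterministic when $K=0$.

Call an edge an *assignment edge* if it comes from a guarded assignment, and let $N$ be the number of these on a run. They join consecutive assigned samples, so at least $N/2$ of them are pairwise disjoint. The unit flow on those edges shows that $N\le2K$.

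Write $\ln_+=\max\{\ln,0\}$ and define

$$Y=\sum_{\text{assignment edges }u\to v}\ln_+\frac1{\eta(X_v-X_u)} .$$

At each point, a Laplace density of rate at most $\eta$ is at most $\eta$ times either tail probability there. Condition on the earlier samples and on the guard that holds at the current step. The distance from the new sample to $x$ then has density at most $\eta$.

So each term $\xi$ of $Y$ conditionally satisfies $\Pr[\xi>t]\le e^{-t}$, and hence $\mathbb Ee^{\xi/2}\le2$. Multiplying along the run gives $\mathbb E[2^{-N}e^{Y/2}]\le1$. Thus $\mathbb Ee^{Y/2}\le4^K$.

Let $f$ be the flow of Proposition 3.2, and let $y=\sum\ln_+f_e$, summed over assignment edges. The function $w\mapsto\ln_+(1/(\eta w))$ is convex and nonincreasing, so $y\le\mathbb E[Y\mid\pi]$. By Jensen's inequality,

$$\mathbb Ee^{y/2}\le4^K. \tag{3}$$

Put $j=\operatorname{val}(f)$. Every other edge has a child of degree one, so these edges carry total flow at most $2j$. Therefore $\operatorname{en}(f)\le2j+2K+y$. By the definition of $K$,

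$$j^2\le K(2j+2K+y).$$

When $j\ge8K$, this forces $y\ge j^2/(2K)$. By (3), for $t\ge8K$,

$$\Pr[j\ge t]\le4^Ke^{-t^2/(4K)}\le e^{-t^2/(8K)} .$$

Since $G=2\eta j$, Proposition 3.1 applies with $Q=32K$. □

## 4 How far below the tight shift-coupling cost can privacy go?

### 4.1 A lower bound for every DiPA

**Theorem 2.** *Let $k$ and $L$ be large. Every DiPA $\mathcal A$ as in Definition 1.1 with $\operatorname{cost}(\mathcal A)\ge k\eta$ satisfies*

$$\rho(\mathcal A)=\Omega\Big(\frac{\eta^2k}{\sqrt{\log k}}\Big),\qquad \varepsilon_{\mathcal A}(\eta e^{-L})=\Omega\Big(\eta\min\Big\{k,\frac L{\log L}\Big\}\Big).$$

*Proof.* By Proposition 1.1, some path has at least $k/4$ disjoint comparable pairs. Let $m$ be the number of its samples that have a child. We use two kinds of integer flow.

(a) At least $m/2$ of these parents have depths of the same parity. Joining each of them to one child gives disjoint edges. So for every positive integer $j\le\lceil m/2\rceil$, there is a flow of value $j$ and energy $j\ln2$.

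(b) For a positive integer $j\le k/4$, route one unit between each of $j$ disjoint pairs. At most $2j$ of the edges used have a childless child, and each of these carries one unit. There are at most $m$ other edges, and each carries at most $j$. The energy is at most $2j+m\ln(1+j)$.

Take $j=\lfloor k/4\rfloor$. If $m\ge j/\sqrt{\ln(1+j)}$, then (a) gives $K(\mathcal A)\ge m/2$. Otherwise (b) gives $K(\mathcal A)\ge j/(2+\sqrt{\ln(1+j)})$. In both cases, Theorem 1 gives the first claim.

For the second claim, take $j=\lfloor c\min\{k,L/\ln L\}\rfloor$ for a small constant $c$. Use (a) if $m\ge2j$, and (b) otherwise. The flow has energy $O(j\ln2j)=O(cL)$. For small enough $c$, Proposition 2.3 supplies $H$ with $5H+\ln(2R)\le L$. Proposition 2.1 then gives $\varepsilon_{\mathcal A}(\eta e^{-L})\ge\eta j/(10R)$. □

### 4.2 Automata that attain it

**Definition 4.1.** For $3\le m\le n$, the **bottleneck automaton** $\mathcal B_{n,m}$ reads an input at every step and uses rate $\eta$ throughout. It proceeds as follows, halting at the first failed check.

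1. Draw $c_1$ and store it.
2. Draw $n$ *low* samples, checking that each is below $x$.
3. Draw $c_2,\dots,c_m$, checking that each is at least $x$ and then storing it.
4. Draw $n$ *high* samples, checking that each is at least $x$.

Shift-couplings must pay for $n$ low–high pairs. These pairs matter only when the chain $c_1\le\dots\le c_m$ is squeezed into a short interval, which is factorially unlikely.

**Theorem 3.** *We have $2n\eta\le\operatorname{cost}(\mathcal B_{n,m})\le3n\eta$, and*

$$\rho(\mathcal B_{n,m})=O\Big(\eta^2\Big(m+\frac{n^2}{m\log n}\Big)\Big),\qquad \varepsilon_{\mathcal B_{n,m}}\Big(\frac{\eta e^{4m}}{(m-2)!}\Big)\le4m\eta .$$

*Consequently, for all large $k$ and $L$, each bound of Theorem 2 is attained up to a constant by a DiPA of cost $\Theta(k\eta)$.*

*Proof.* The cost bounds follow from Proposition 1.1.

Decompose any flow $f$ into weighted directed paths from sources to sinks. Those with an end at a chain sample or at the failed sample have total weight at most $m+1$. All others run from a low sample to a high sample, through the entire chain. Hence

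$$\operatorname{val}(f)\le m+1+f_{\min}, \tag{4}$$

where $f_{\min}$ is the least flow on a chain edge, or zero if the chain was not completed.

*The bound on $\rho$.* Consider an integer flow of value $j$, and note that $j\le2n$. If $j\le2(m+1)$, then $j^2/\operatorname{en}(f)\le j/\ln2=O(m)$. Otherwise (4) gives $\operatorname{en}(f)\ge(m-1)\ln(1+j/2)$. Since $j^2/\ln(1+j/2)$ increases with $j$,

$$\frac{j^2}{\operatorname{en}(f)}\le\frac{4n^2}{(m-1)\ln(1+n)} .$$

Now apply Theorem 1.

*The bound on $\varepsilon$.* Put $\omega=c_m-c_1$. On an output that completes the chain, the flow of Proposition 3.2 satisfies

$$\eta f_{\min}\le\frac{m-1}{\mathbb E[\omega\mid\pi]}\le(m-1)\,\mathbb E[1/\omega\mid\pi].$$

Let $T=2(m-1)/\omega$ if the chain is completed with $\omega<1/\eta$, and let $T=0$ otherwise. By (4), every output satisfies

$$G\le4m\eta+\mathbb E[T\mid\pi].$$

Given $c_1$, the other chain samples have joint density at most $(\eta/2)^{m-1}$. The sorted configurations with $\omega\in dw$ have volume $w^{m-2}\,dw/(m-2)!$. Therefore

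$$\mathbb ET\le\frac{2(m-1)(\eta/2)^{m-1}}{(m-2)!}\int_0^{1/\eta}w^{m-3}\,dw\le\frac{\eta}{(m-2)!}.$$

Let $P_t$, for $0\le t\le1$, be the output distributions along the segment between two adjacent inputs. For every event $E$,

$$\frac d{dt}P_t(E)\le\mathbb E_t[G\mathbf 1_E]\le4m\eta\,P_t(E)+\frac\eta{(m-2)!}.$$

Integrating gives $P_1(E)\le e^{4m\eta}\big(P_0(E)+\eta/(m-2)!\big)$. This proves the bound, since $\eta\le1$.

*Choice of parameters.* Take $n=\lceil k\rceil$. For $\rho$, take $m=\lceil n/\sqrt{\ln n}\rceil$. For $\varepsilon$, take $m=\lceil2L/\ln L\rceil$, which gives $e^{4m}/(m-2)!\le e^{-L}$ for large $L$. If this $m$ exceeds $n$, use $\mathcal B_{n,3}$ instead. It draws at most $3n$ samples, so it is $3n\eta$-DP. □

## 5 Do more variables help?

### 5.1 A lower bound for any number of variables

**Theorem 4.** *Let $k$ and $L$ be large. Every $r$-variable automaton $\mathcal A$ as in Definition 1.2 with $\operatorname{cost}(\mathcal A)\ge k\eta$ satisfies*

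$$\rho(\mathcal A)=\Omega\Big(\frac{\eta^2k}{\log k}\Big),\qquad \varepsilon_{\mathcal A}(\eta e^{-L})=\Omega\Big(\eta\min\Big\{k,\frac L{\log L}\Big\}\Big).$$

*The constants do not depend on $r$.*

*Proof.* Take a path with at least $k/4$ disjoint comparable pairs, and let $A$ be a largest antichain. Every other sample lies in the set $U$ of samples above a member of $A$, or in the set $D$ of samples below one. These sets are disjoint and $|U|+|D|\ge k/4$. By symmetry, assume $|U|\ge k/8$.

Let $j\le k/16$ be a positive integer, and let $U'$ consist of the first $2j$ members of $U$ in a linear extension. A maximal family of disjoint comparable pairs in $A\cup U'$ leaves an antichain, which has size at most $|A|$. So the family has at least $j$ pairs. Keep $j$ of them, and let $W$ consist of their members together with $U'$. Each pair has at most one member in $A$, so $|W|\le3j$.

Listing $D$, $A\setminus W$, $A\cap W$, $U'$ and $U\setminus U'$ in turn gives a linear extension in which $W$ is consecutive. Choose means that increase along it, with gaps $1/(\eta|W|)$ inside $W$ and a large gap $M$ elsewhere.

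Each sample of $W$ lies within $1/(2\eta|W|)$ of its mean with probability at least $1/(2eR|W|)$. For large enough $M$, it follows that $P_a(\pi)\ge\frac12(6eRj)^{-3j}$. The means in each pair differ by at most $1/\eta$. Thus Proposition 2.1 applies with $H=O(j\ln2j)$.

Take $j=\lfloor k/16\rfloor$ for the first claim. For the second, take $j=\lfloor c\min\{k,L/\ln L\}\rfloor$ with a small constant $c$. □

### 5.2 Two variables attain it

The bound on $\varepsilon$ is already attained by the bottleneck automata. Their $\rho$ cannot fall further, because the chain leaks through its own adjacent pairs. A second variable lets us replace the chain by smaller bottlenecks, recursively.

**Theorem 5.** *For every large $k$, there is a two-variable automaton with all rates $\eta$, cost between $2k\eta$ and $7k\eta$, and $\rho=O(\eta^2k/\log k)$.*

*Proof.* **The order.** A *layered order* is a sequence of antichains, called layers, each lying entirely below the next. Let $d$ be the largest integer with $64^{2^d}\le k/3$, so that $2^d=\Theta(\log k)$.

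Let $W_d$ be a singleton. For $i<d$, form $W_i$ by placing $b_i+1$ copies of $W_{i+1}$ in sequence, with a *wide layer* of size $4|W_{i+1}|$ between consecutive copies. Take

$$b_i=8^{2^{d-i}}\quad(1\le i<d),\qquad b_0=\lceil k/|W_1|\rceil .$$

Then $|W_1|\le\prod_{1\le i<d}b_i^2\le k/3$. Hence $b_0\ge3$ and $n=|W_0|\le7k$. Every layer of $W_i$ has size at most $|W_i|/b_i$, and the copies of $W_{i+1}$ occupy at most a quarter of $W_i$.

Let $V_i$ be the union of all copies of $W_i$ in $W_0$. Then $|V_i|\le4^{-i}n$. Put $Q=n/2^d=O(k/\log k)$, and note that $d\,|V_d|\le Q$.

**The automaton.** The layers of $W_0$ alternate between singletons and wide layers. The automaton first draws and stores the bottom singleton. With the current singleton in $x$, it draws the next singleton, checks that it is at least $x$, and stores it in $x'$. It then draws the wide layer between them, checking $x\le\text{sample}<x'$ for each member. The two variables then exchange roles. A failed check halts the run and reports the side on which it failed.

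Pairing the $b_0$ outermost wide layers gives $4|W_1|\lfloor b_0/2\rfloor\ge k$ disjoint comparable pairs. Proposition 1.1 gives the cost bounds.

**Its outputs.** List each layer in the order in which it is drawn. An output $\pi$ imposes the layered order on an initial segment of $W_0$, together with the next singleton. There may also be one failed sample, whose constraint amounts to a comparison with one singleton. We attach it to that singleton in every translation and every pressure.

The pressure at a cut between layers is the pressure of the set above the cut. With our convention, the pressures at two cuts differ by at most $2\eta$ times the number of samples between them.

Call a fully drawn copy $W$ of $W_i$, with $1\le i<d$, *compressed* if the pressure just above it is at least $4\eta|W|$. Let $z_i$ be the total size of the compressed copies of $W_i$, and put

$$z=\sum_{i=1}^{d-1}(i+1)z_i .$$

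**Step 1: a compressed copy is usually short.** Let $W$ be compressed, with $w=|W|$, and let $U$ be the set above it. Fix $1\le l<w$. For an $l$-element set $B\subset W$, let $E_B$ be the event that $\pi$ occurs and $B$ holds the $l$ largest samples of $W$.

Suppose that $E_B$ occurs with a gap greater than $t$ between $B$ and $W\setminus B$. Lowering $U\cup B$ by $t$ then preserves $E_B$. So this situation has probability at most

$$P_{a-t\mathbf 1_{U\cup B}}(E_B)\le e^{2\eta wt}\,P_{a-t\mathbf 1_U}(E_B).$$

Sum over $B$ and apply (2). Given $\pi$, the $l$th gap from the top of $W$ exceeds $t$ with probability at most $e^{-2\eta wt}$. Adding the $w-1$ gaps, the range of $W$ has conditional mean at most $1/(2\eta)$.

Call a copy *short* if its samples are correctly ordered and have range at most $1/\eta$. By Markov's inequality, a compressed copy is short with conditional probability at least $1/2$.

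**Step 2: few copies are compressed.** Draw all $n$ samples independently in advance, extending the input arbitrarily if necessary. Consider a copy of $W_i$ of size $w$, with layer sizes $n_l\le w/b_i$. Conditioning on its bottom singleton and bounding densities by $\eta/2$, we see that it is short with probability at most

$$2^{1-w}\frac{\prod_ln_l!}{(w-1)!}\le w\,2^{1-w}\Big(\frac e{b_i}\Big)^w\le\exp(-2^{d-i}w).$$

Let $z_i'$ be the total size of the short copies of $W_i$. There are at most $|V_d|\le Q$ copies, and they are independent. Hence $\mathbb E\exp(2^{d-i}z_i')\le2^Q$.

Step 1 gives $z_i\le2\,\mathbb E[z_i'\mid\pi]$. Put $\sigma_i^2=2^{1-i}Q$. Since $z_i\le4^{-i}n$,

$$z_i^2/\sigma_i^2\le2^{d-i}z_i/2\le2^{d-i}\,\mathbb E[z_i'\mid\pi].$$

By Jensen's inequality, $\mathbb E\exp(z_i^2/\sigma_i^2)\le2^Q$. Let $\sigma=\sum_i(i+1)\sigma_i=O(\sqrt Q)$. Then $z/\sigma$ is a convex combination of the $z_i/\sigma_i$, so

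$$\mathbb E\exp(z^2/\sigma^2)\le2^Q. \tag{5}$$

**Step 3: the compressed copies control $G$.** Let $A$ be the drawn part of a wide layer, with pressures $p^-$ below it and $p^+$ above it. Any subset of $A$, together with everything above $A$, is upward closed. So the negative $g_v$ in $A$ have total magnitude at most $p^+$. Since $\sum_Ag_v=p^--p^+$, the positive ones total at most $p^-$. Therefore

$$\sum_{v\in A}|g_v|\le\min\{p^-,\eta|A|\}+\min\{p^+,\eta|A|\}. \tag{6}$$

Let $J$ be the union of $V_d$ and all compressed copies. Let $W$ be one of the two copies between which $A$ was inserted, so that $|A|\le4|W|$. Let $p$ be the pressure at the cut between $A$ and $W$. We claim that

$$\min\{p,\eta|A|\}\le36\eta\,|J\cap W|. \tag{7}$$

Put $q=\min\{\lfloor p/(6\eta)\rfloor,|W|\}$, and let $I$ consist of the $q$ samples of $W$ nearest to $A$. These have all been drawn. This is clear if $W$ is below $A$. If $W$ is above $A$, it holds because $p$ is at most $2\eta$ times the number of drawn samples above $A$.

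Every copy contained in $I$ has pressure at least $p-2\eta q\ge4\eta q$ just above it, so it lies in $J$. These copies cover at least a fifth of $I$. To see this, read $W$ from the end nearest to $A$. Each of its outermost wide layers is preceded by a complete copy of one quarter its size, and an incomplete final copy is handled by induction.

Since $W$ also contains a singleton, $|J\cap W|\ge\max\{1,q/5\}$. The left side of (7) is at most $6\eta(q+1)$, which proves the claim.

Each copy serves as $W$ for at most two wide layers. By (6) and (7), the wide layers contribute at most $72\eta\sum_{l=1}^d|J\cap V_l|$ to $G$. A compressed copy of $W_i$ contributes at most $(i+\sum_{h\ge1}4^{-h})|W_i|\le(i+1)|W_i|$ to this sum. The set $V_d$ contributes $d|V_d|\le Q$. The singletons and the failed sample add at most $2\eta Q$ to $G$. Altogether,

$$G\le74\eta Q+72\eta z .$$

Combine this with (5). For a large enough absolute constant $C$, we get $\Pr[G\ge t\eta]\le e^{-t^2/(CQ)}$ for all $t\ge CQ$. Proposition 3.1 gives $\rho=O(\eta^2Q)=O(\eta^2k/\log k)$. □

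## Lemmata

### For the proof of Proposition 3.1

We use the FKG inequality in its continuous form, from "Classes of orderings of measures and related correlation inequalities I" by Karlin and Rinott (J. Multivariate Anal., 1980). Condition a product density on a set of positive probability that is closed under coordinatewise minima and maxima. Then $\mathbb E\prod h_v\ge\prod\mathbb Eh_v$ for bounded nonnegative functions that are all nondecreasing or all nonincreasing. The set of sample vectors that follow a given path has this closure property.

**Lemma 6.** *For every input, every direction $\Delta$ with entries in $[-1,1]$, and every real $\lambda$, we have $\mathbb Ee^{\lambda S-\lambda^2\eta G}\le1$.*

*Proof.* Put $u_v=g_v/\eta_v\in[-1,1]$. First take numbers $\theta_v$ of a single sign, each determined before its sample is drawn, and set

$$h_v=1+\tanh(\theta_v)\operatorname{sgn}(X_v-a_v).$$

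Each factor has mean 1 given the past, so the product along the run has mean 1. Applying FKG conditionally on the output gives

$$\mathbb E\prod_v(1+u_v\tanh\theta_v)\le1 .$$

For $u\in[-1,1]$,

$$\ln(1+u\tanh\theta)\ge\theta u-|u|\ln\cosh\theta\ge\theta u-\tfrac12\theta^2|u| .$$

The first inequality is an equality at $u=-1,0,1$, and follows between these points by concavity. Hence

$$\mathbb E\exp\sum_v\big(\theta_vu_v-\tfrac12\theta_v^2|u_v|\big)\le1 .$$

For mixed signs, apply this to $2\max\{\theta,0\}$ and to $2\min\{\theta,0\}$. Cauchy–Schwarz then gives $\mathbb E\exp\sum_v(\theta_vu_v-\theta_v^2|u_v|)\le1$. Take $\theta_v=\lambda\eta_v\Delta_v$, for which $\sum\theta_vu_v=\lambda S$ and $\sum\theta_v^2|u_v|\le\lambda^2\eta G$. □

The next proof uses the varying-exponent interpolation familiar from Gross's hypercontractivity theorem and from Harnack inequalities.

**Lemma 7.** *Let $P_t$, for $0\le t\le1$, be a continuously differentiable family of positive distributions on a finite set, and let $S_t=\frac d{dt}\ln P_t$. If $\mathbb E_te^{\lambda S_t}\le e^{\beta\lambda^2}$ for all $t$ and all $\lambda>0$, then $D_\alpha(P_1\|P_0)\le\beta\alpha$ for all $\alpha>1$.*

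*Proof.* Put $b=1/(\alpha-1)$, $q=1+(1-t)b$ and $h=(\alpha-1)\ln(P_1/P_0)$. Let

$$\Phi(t)=\frac1q\ln\mathbb E_te^{qh},$$

and let $\mu$ be the distribution proportional to $e^{qh}P_t$. Differentiating,

$$\Phi'(t)=\frac{\mathbb E_\mu S_t}{q}-\frac{b\,\mathrm{KL}(\mu\|P_t)}{q^2}.$$

Jensen's inequality gives $\lambda\mathbb E_\mu S_t\le\mathrm{KL}(\mu\|P_t)+\beta\lambda^2$. Taking $\lambda=q/b$ yields $\Phi'(t)\le\beta/b=\beta(\alpha-1)$.

Write $D=D_\alpha(P_1\|P_0)$. Then $\Phi(1)=(\alpha-1)D$ and $\Phi(0)=(\alpha-1)^2D/\alpha$. Therefore $(\alpha-1)D/\alpha\le\beta(\alpha-1)$, which gives $D\le\beta\alpha$. □
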